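# A Short Proof of the Kapoor–Vaidya Bounds for Convex Quadratic Programming and Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The first part of this paper gives a short proof that a convex quadratic program with integer data, $n$ variables and $m$ inequalities can be solved exactly in $O(N^{3.5}L)$ arithmetic operations, where $N=n+m$. This implies the bound $O(N^{3.67}(\log L)(\log N)L)$ of Kapoor and Vaidya. The algorithm repeats one regularized Newton step from the all-ones vector and ends with a few pivots. It needs no auxiliary problem and maintains no equations. The second part applies it to $s$ commodities in a network with $v$ vertices and $e$ edges, without parallel edges or isolated vertices, and obtains their bound $O(s^{3.5}v^{2.5}eL)$. In both parts $L$ is their size parameter, defined by subdeterminants and supplied to the algorithm, and all numbers have $O(L)$ bits. Faster algorithms are known; the contribution is the proof.

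## 1. Convex Quadratic Programming

### 1.1. Introduction

This part concerns the problem

$$\min\ \tfrac12x^TBx+p^Tx\qquad\text{s.t.}\quad Ax\le b,\quad x\ge0,\tag{QP}$$

where the data are integers, $A$ is $m\times n$, and $B$ is symmetric positive semidefinite. Put $N=n+m\ge2$. Let $\delta$ be the largest absolute value of a minor of $\begin{bmatrix}B&A^T\\A&0\end{bmatrix}$, and let

$$L=\log\delta+\log\|p\|_\infty+\log\|b\|_\infty+\log N .$$

Logarithms are binary, and a zero argument is replaced by 1. As in [5], the algorithm may use the value of $L$. An operation is an addition, subtraction, multiplication, comparison or division with remainder.

Kozlov, Tarasov and Khachiyan [7] solved (QP) in polynomial time by the ellipsoid method. Kapoor and Vaidya [5] gave the bound of $O(N^{3.67}(\log L)(\log N)L)$ operations on $O(L)$-bit numbers. We prove the following.

**Theorem 1.** *Given (QP) and $L$, one can find an exact optimum, or determine that there is none, in $O(N^{3.5}L)$ operations on numbers of $O(L)$ bits.*

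The usual route to such bounds is path following in the manner of Renegar [14], which with partial updating gives $O(N^3L)$ operations [6, 10]. The step along the path has short analyses, such as those of Permenter [13] and of Ma, Végh and Vladu [8]. Much of a complete proof lies in the surrounding tasks:

- *Starting.* The methods of [6, 10], and the elementary account of linear programming in [9], build an artificial problem and prove that it answers the original one.
- *Rounding errors.* These destroy the equations that the iterates should satisfy. The stability proof of Neuenhofen and Bellavia [12] adds two correcting Newton steps to each iteration.
- *Finishing.* Both [5] and [8] solve a further linear program to obtain an exact answer.

Here the first task disappears. The only invariants are positivity and two norm bounds, so rounding leaves nothing to repair. One pivoting lemma both bounds the size of a solution and produces it. We need no assumption on rank, degeneracy or interior points, and we never prove that a central path exists.

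The ingredients have precedents. Regularized central paths were studied by Zhao and Li [18], and barrier methods with a proximal term by Monteiro, Sicre and Svaiter [11]. The path closest to ours is that of Cummins, Santamaria and O'Donoghue [2]. They equate the regularization and barrier parameters in a homogeneous embedding, and show that their path is bounded and has an endpoint independent of the data. The squaring identity in Lemma 1 belongs to the primal barrier step (compare [15]), and appears without regularization in [8, Section 3.1]. What we add is the observation that this step follows the regularized path of the *original* problem at the rate $1/\sqrt N$, by the two estimates in Lemmas 1 and 2. Lemma 3 is a version of the classical passage to a basic solution, and Lemma 4 is Wilkinson's backward error argument [17]. Both are proved in full.

The one result of optimization theory that we quote is the Karush–Kuhn–Tucker theorem [1, Section 1.2]. Put

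$$M=\begin{bmatrix}B&A^T\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}p\\b\end{bmatrix}.$$

The theorem says that $x$ is optimal for (QP) if and only if, for some $\lambda$, the vector $z=(x,\lambda)$ satisfies

$$z\ge0,\qquad y=Mz+q\ge0,\qquad y^Tz=0.\tag{1}$$

Let $\Delta=2^{\lceil L\rceil}$. From now on we use only the following facts about the integer data $M,q$:

$$z^TMz\ge0\ \text{ for all }z,\qquad \Delta\ge N\ge2,\qquad\text{all minors of }[M\ \ q]\text{ lie in }[-\Delta,\Delta],\tag{2}$$

where $\Delta=2^{O(L)}$ is a power of two. The first fact holds because $z^TMz=x^TBx$. The last follows by expanding a minor along the column $q$.

Section 1.2 analyses the Newton step and Section 1.3 states the algorithm. Section 1.4 extracts an exact solution. Section 1.5 treats precision and completes the proof.

### 1.2. Convergence via regularized Newton steps

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector, and $Z$ for $\operatorname{diag}(z)$. Let $\bar q=q/\Delta$. For $t\ge0$ define

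$$u_t(z)=z+t(Mz+\bar q),\qquad r_t(z)=z\circ u_t(z)-\mathbf 1 .$$

The first term of $u_t$ is the regularization. It gives $r_0(\mathbf 1)=0$ whatever the data are.

Call $z$ *$t$-central* if $z>0$ and $\|r_t(z)\|\le\frac12$. For such a point every coordinate of $z\circ u_t(z)$ lies in $[\frac12,\frac32]$, so $u_t(z)>0$. The first lemma shows that $t$ can be increased as long as $z$ is not large.

**Lemma 1.** *Let $z$ be $t$-central with $\|z\|\le2\sqrt N$. Let $t'=(1+\theta)t$, where $0\le\theta\le1/(21\sqrt N)$. Define $d$ by*

$$Hd=-r_{t'}(z),\qquad H=I+Z^2+t'ZMZ.\tag{3}$$

*Then $\|d\|\le\frac23$, and $z'=z+Zd$ satisfies $\|r_{t'}(z')\|\le\frac49$.*

**Proof.** By (2) we have $\xi^TH\xi\ge\|\xi\|^2+\|Z\xi\|^2$ for all $\xi$, so $H$ is invertible. The definition of $r_t$ gives

$$r_{t'}(z)=(1+\theta)r_t(z)+\theta\mathbf 1-\theta Zz .$$

With $\nu=(\|d\|^2+\|Zd\|^2)^{1/2}$, the Cauchy–Schwarz inequality yields

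$$\nu^2\le d^THd=-(1+\theta)d^Tr_t(z)-\theta d^T\mathbf 1+\theta(Zd)^Tz\le\Big(\frac{1+\theta}2+3\theta\sqrt N\Big)\nu\le\frac23\nu .$$

Hence $\|d\|\le\frac23$. Next,

$$Zu_{t'}(z')=\mathbf 1+r_{t'}(z)+(H-I)d=\mathbf 1-d .$$

Multiplying coordinatewise by $\mathbf 1+d$ gives $r_{t'}(z')=-d\circ d$, whose norm is at most $\|d\|^2\le\frac49$. ∎

The second lemma shows that the regularization keeps $z$ small.

**Lemma 2.** *If (1) has a solution $z^*\le\Delta\mathbf 1$, then every $t$-central point satisfies $\|z\|\le2\sqrt N$.*

**Proof.** Put $a=z^*/\Delta$, $g=Ma+\bar q$ and $u=u_t(z)$. The vectors $a,g,z,u$ are nonnegative. Also $a^Tg=0$, $\|a\|\le\sqrt N$ and $z^Tu\le2N$. Therefore

$$0\le t(z-a)^TM(z-a)=(z-a)^T(u-z-tg)\le z^Tu-\|z\|^2+a^Tz\le2N-\|z\|^2+\sqrt N\|z\| .$$

The right side equals $(2\sqrt N-\|z\|)(\sqrt N+\|z\|)$. ∎

### 1.3. Algorithm

Let $k$ be the least power of two with $k\ge21\sqrt N$, and let $\epsilon=\Delta^{-30}$. Each pass of the outer loop doubles $t$ in $k$ equal steps.

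```
ALGORITHM NEWTON
Begin
  z := (1,...,1);  t := Δ^(-5)
  While t < Δ^18 do
    Begin
      τ := t/k
      Repeat k times
        Begin
          t := t + τ
          Compute the solution d of (I + Z² + tZMZ) d = -r_t(z)
            with an error of norm at most ε
          z := z + Zd, each coordinate rounded up to a multiple of ε
          If ‖z‖² > 4N then report "no optimum" and stop
        end
    end
  Convert z to a solution of (1) as in Section 1.4
end.
```

There are $23k\log\Delta=O(\sqrt NL)$ iterations. Each multiplies $t$ by at most $1+1/k$, as Lemma 1 requires.

The starting point has norm $\sqrt N$. It is $t$-central for $t=\Delta^{-5}$, because

$$\|r_t(\mathbf 1)\|=t\|M\mathbf 1+\bar q\|\le t\sqrt N(N\Delta+1)\le2\Delta^{-2}\le\tfrac12 .$$

By Lemma 1, exact steps preserve centrality. Section 1.5 shows that the gap between $\frac49$ and $\frac12$ absorbs the rounding errors.

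### 1.4. Recovering an exact optimum

Call a number *short* if it has $O(L)$ binary digits before and after the point.

**Lemma 3.** *Let $C$ be an integer matrix whose columns include those of the identity, and let $h$ be an integer vector. Suppose that all minors of $[C\ \ h]$ lie in $[-\Delta,\Delta]$. If $w\ge0$ and $\|Cw-h\|_1<\Delta^{-2}$, then there is a vector $w^*$ with*

$$Cw^*=h,\qquad0\le w^*\le\Delta\mathbf 1,\qquad w^*_j=0\ \text{ whenever }w_j=0 .$$

*If $C$ has $O(N)$ columns and $w$ has short entries, then $w^*$ is found by $O(N)$ pivot steps, each costing $O(N^2)$ operations on $O(L)$-bit numbers.*

**Proof.** Maintain a basis $G$ of columns of $C$, initially the identity. While some nonbasic coordinate $w_j$ is positive, decrease it and adjust the basic coordinates to keep $Cw$ fixed. Their rates of change are the entries of $G^{-1}C_j$. Stop as soon as $w_j$, or a basic coordinate with nonzero rate, is zero; this may happen at once. If $w_j$ is still positive, exchange $j$ with that basic coordinate. The result is a basis because the rate was nonzero.

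Each step keeps $w\ge0$, moves no zero coordinate, and lowers the number of positive nonbasic coordinates by one. So we end with $w$ supported on a basis $G$.

Let $w^*$ equal $G^{-1}h$ on this basis and zero elsewhere. By Cramer's rule the entries of $G^{-1}$ are at most $\Delta$ in absolute value, so $|w_j^*-w_j|<1/\Delta$ for all $j$. By the same rule, $w_j^*\ne0$ implies $1/\Delta\le|w_j^*|\le\Delta$. In that case $w_j$ is nonzero and has the sign of $w_j^*$, so both are positive. This proves the three properties.

Store $G^{-1}$ as an integer matrix over the denominator $\det G$, as in [4]. The stored numbers are minors up to sign, and an exchange updates them by one Gauss–Jordan pivot with exact divisions. Each nonbasic coordinate is zero or has its initial value. The basic coordinates are therefore $G^{-1}$ times a short vector, so they are short numbers divided by $\det G$. ∎

We apply the lemma twice, with $C=[I\ \ {-M}]$ and $h=q$. The solutions of (1) correspond to the vectors $w=(y,z)\ge0$ with $Cw=q$ and a zero in each pair $y_i,z_i$.

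First, apply it to an exact solution. It shows that if (1) is solvable, then it has a solution $z^*\le\Delta\mathbf 1$. By Lemma 2, a central point with $\|z\|^2>4N$ therefore proves that (QP) has no optimum.

Second, let $z$ be $t$-central with $t=\Delta^{18}$ and $\|z\|\le2\sqrt N$. Put $w=\Delta\,(u_t(z)/t,\ z)>0$. Then

$$\|Cw-q\|_1=\Delta\|z\|_1/t\le2\Delta^{-16}.$$

The product of each pair of coordinates $w_i,w_{N+i}$ is at most $\frac32\Delta^{-16}$, so the smaller one is at most $2\Delta^{-8}$. Replace it by zero. This changes $N$ coordinates, and each column of $C$ has 1-norm at most $N\Delta$. Afterwards

$$\|Cw-q\|_1\le2\Delta^{-16}+2N^2\Delta^{-7}\le4\Delta^{-5}<\Delta^{-2}.\tag{4}$$

Lemma 3 preserves the zeros, so it turns $w$ into an exact solution of (1). For short $z$ this takes $O(N^3)$ operations.

### 1.5. Precision of the computation

In the algorithm $t$ and $z$ are short. The entries of system (3) are then short too, and are formed exactly. We first show that the system can be solved to the required accuracy.

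**Lemma 4.** *Let $H$ be an $N\times N$ matrix with $\xi^TH\xi\ge\|\xi\|^2$ for all $\xi$, and let $H$ and $g$ have short entries. Gaussian elimination with $O(L)$-bit numbers, taking the diagonal pivots in any order, computes $d=H^{-1}g$ with an error of norm at most $\epsilon$.*

**Proof.** Number the unknowns in pivot order. Round each updated entry $H_{ij}-H_{il}H_{lj}/H_{ll}$, and each updated entry of $g$, to a multiple of a power of two $\eta\le1/(2N^2)$. An entry being updated has not yet influenced any other entry, so its rounding error can be charged to the corresponding input entry. Thus at every stage we have performed exact elimination on a system $(\tilde H,\tilde g)$ whose entries are within $N\eta$ of those of $(H,g)$.

Since $\xi^T\tilde H\xi\ge\frac12\|\xi\|^2$, every principal submatrix of $\tilde H$ has an inverse of norm at most 2. The next pivot is the reciprocal of a diagonal entry of such an inverse, so its absolute value is at least $\frac12$. The current entries are those of

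$$\tilde H_{22}-\tilde H_{21}\tilde H_{11}^{-1}\tilde H_{12}\qquad\text{and}\qquad\tilde g_2-\tilde H_{21}\tilde H_{11}^{-1}\tilde g_1,$$

where block 1 consists of the eliminated indices. They are therefore bounded by $2^{O(L)}$. So elimination succeeds and gives a lower-upper factorization $\tilde H=PU$ with entries bounded by $2^{O(L)}$.

In back substitution, round each unknown to a multiple of $\eta$. This leaves an error of at most $|U_{ii}|\eta$ in the $i$th triangular equation. Multiplying by $P$ shows that the result $\tilde d$ satisfies $\|\tilde H\tilde d-\tilde g\|\le2^{O(L)}\eta$. Since $\|d\|\le\|g\|$, we also have $\|\tilde Hd-\tilde g\|\le2^{O(L)}\eta$. Hence $\|\tilde d-d\|\le2^{O(L)}\eta$. The implied constants do not depend on $\eta$, so some $\eta=2^{-O(L)}$ suffices. ∎

**Proof of Theorem 1.** Consider an iteration that starts from a central point $z$ with $\|z\|\le2\sqrt N$, and let $t$ be the new parameter. Let $z'$ be the exact point of Lemma 1, and let $\tilde z$ be the computed point.

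We have $1+\tilde d_i\ge\frac13-\epsilon>0$ and we round upwards, so $\tilde z>0$. Moreover $\|\tilde z-z'\|\le3\sqrt N\epsilon$, and both points have norm at most $4\sqrt N$. Now

$$r_t(\tilde z)-r_t(z')=(\tilde z-z')\circ u_t(\tilde z)+z'\circ\big((I+tM)(\tilde z-z')\big).$$

Since $\|I+tM\|\le1+\Delta^{20}$ and $t\|\bar q\|_\infty\le\Delta^{18}$, this vector has norm at most

$$9\sqrt N\Delta^{20}\cdot3\sqrt N\epsilon\le27\Delta^{-9}<\tfrac1{18}.$$

So $\|r_t(\tilde z)\|\le\frac49+\frac1{18}=\frac12$, and by induction every iterate is central. By Section 1.4, both possible outputs are correct. The $O(\sqrt NL)$ eliminations cost $O(N^3)$ operations each, and the final conversion costs $O(N^3)$. ∎

## 2. Multicommodity Flows

### 2.1. Introduction

We are given a directed network with integer capacities $c_a$ and $s$ commodities. Commodity $i$ has an integer demand $f_i$ from $S_i$ to $T_i$. Following [5], add a return edge from $T_i$ to $S_i$ that has capacity $f_i$ and carries only commodity $i$. Let $v$ and $e$ be the resulting numbers of vertices and edges.

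We assume that the given network has no isolated vertices or parallel edges; in the model of [5] these can be deleted or merged. Thus $v\le2e$ and $s\le e\le v^2+s$.

Each edge has a *group* of variables, consisting of a slack and one flow variable for each commodity allowed on that edge. The linear program is

$$\min\ p^Tx\qquad\text{s.t.}\quad Kx=h,\quad x\ge0,\tag{MF}$$

where $p^Tx$ is the total slack on the return edges. The system $Kx=h$ has at most $sv$ conservation rows. It also has $e$ capacity rows, each stating that the group of an edge $a$ sums to $c_a$. A column of $K$ has a single 1 in the capacity rows and at most two entries $\pm1$ in the conservation rows. The formulation in [5] has one more variable, which its constraints force to equal 1.

Let $n\le(s+1)e$ be the number of variables, and let $d_{\max}$ be the largest absolute value of a minor of $K$. In this part,

$$L=\log d_{\max}+\log\sum_ac_a+\log n .$$

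**Theorem 2.** *Given such a network and $L$, one can solve (MF) exactly in $O(s^{3.5}v^3e^{0.5}L)$ operations on numbers of $O(L)$ bits.*

Since $v\le2e$, this implies the bound $O(s^{3.5}v^{2.5}eL)$ of [5]. For a faster method see [16].

Write (MF) as (QP) with $B=0$, $A=\begin{bmatrix}K\\-K\end{bmatrix}$ and $b=(h,-h)$. Then $N=O(se)$. A nonzero minor of $M$ is, up to sign, a product of at most two minors of $K$. So (2) holds with $\Delta=2^{O(L)}$, and Sections 1.2–1.5 apply. It remains to reduce the cost of the eliminations and of the pivots.

### 2.2. Reducing the cost of a Newton step

As in [5], we eliminate the capacity constraints before the conservation constraints. Lemma 4 permits any order, and updates by zero are skipped. In (3), the off-diagonal entries couple each variable of (MF) to at most six multipliers, and there are no other couplings.

1. Eliminate the variables of (MF), at cost $O(1)$ each.
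2. The two capacity multipliers of an edge are now coupled only to each other and to the at most $4s$ conservation multipliers at its ends. Eliminate them at cost $O(s^2)$ per edge. This does not affect the capacity multipliers of other edges.
3. Solve the remaining system, whose order is at most $2sv$.

An iteration thus costs $O(s^2e+s^3v^3)=O(s^3v^3)$ operations. The $O(\sqrt{se}\,L)$ iterations together meet the bound of Theorem 2.

### 2.3. Recovering an optimal flow

Let $w$ be the vector in (4), and let $x$ be the part of it that corresponds to the variables of (MF). Both $Kx\le h$ and $-Kx\le-h$ have nonnegative slack coordinates in $w$, so (4) gives $\|Kx-h\|_1<\Delta^{-2}$. Apply Lemma 3 to $C=[I\ \ K]$ and the vector $(0,x)$. We obtain a feasible flow $x^*$ that vanishes wherever $x$ does.

This flow is optimal. By Section 1.4 there is a solution $(x^0,\lambda)$ of (1), which we need not compute, whose slack $y$ has $y_j=0$ whenever $x_j>0$. Since $B=0$ and $Kx^*=h=Kx^0$, the vector $(x^*,\lambda)$ has the same slack $y$. It therefore solves (1) as well.

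To make the pivots cheap we use the generalized upper bounding idea of Dantzig and Van Slyke [3]. Count the identity column of a capacity row as a member of that row's group. A basis $G$ has at most $e+sv$ columns and meets every group. So all but at most $2sv$ basic columns are the sole basic member of a group.

Store only the submatrix $W$ of $G^{-1}$ whose columns correspond to the conservation rows. Since $GW$ vanishes in the capacity rows, the sole basic member of a group has a zero row in $W$. Hence $W$ has at most $2sv$ nonzero rows.

For an entering column $C_j$, choose a basic column $C_i$ in the same group. Then $C_j-C_i$ is supported on the conservation rows. Restricting it to those rows, we have

$$G^{-1}C_j=G^{-1}C_i+W(C_j-C_i),$$

and $G^{-1}C_i$ is a unit vector. So $W$ determines the rates in Lemma 3, and a pivot alters at most $2sv+1$ of its rows.

Each of the $O(se)$ pivot steps therefore costs $O(s^2v^2+se)=O(s^2v^2)$ operations. The total is $O(s^3v^2e)$, which is $O(s^{3.5}v^3e^{0.5})$ because $e=O(sv^2)$. This proves Theorem 2. ∎

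## 3. Conclusions

Both bounds of Kapoor and Vaidya follow, with exact output and $O(L)$-bit arithmetic, from Newton's method applied to the equation

$$z\circ\big(z+t(Mz+\bar q)\big)=\mathbf 1 .$$

The added term $z$ supplies the starting point and keeps the iterates bounded when an optimum exists. It also contributes the term $Z^2$ to the Newton matrix, which allows $t$ to grow by a factor $1+\Theta(1/\sqrt N)$ at each step.

## References

1. Cottle, R. W., Pang, J.-S., and Stone, R. E., *The Linear Complementarity Problem*, Academic Press, 1992.
2. Cummins, M., Santamaria, M., and O'Donoghue, B., "Strongly monotone central path equations for quadratic cone programs," arXiv:2611.18403, 2026.
3. Dantzig, G. B., and Van Slyke, R. M., "Generalized upper bounding techniques," *J. Comput. System Sci.*, **1** (1967), 213–226.
4. Edmonds, J., "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, **71B** (1967), 241–245.
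5. Kapoor, S., and Vaidya, P. M., "Fast algorithms for convex quadratic programming and multicommodity flows," *Proc. 18th ACM Symposium on Theory of Computing* (1986), 147–159.
6. Kojima, M., Mizuno, S., and Yoshise, A., "A polynomial-time algorithm for a class of linear complementarity problems," *Math. Programming*, **44** (1989), 1–26.
7. Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G., "Polynomial solvability of convex quadratic programming," *Dokl. Akad. Nauk SSSR*, **248** (1979).
8. Ma, H., Végh, L. A., and Vladu, A., "Newton steps are faster for linear complementarity problems," arXiv:2611.07815, 2026.
9. Mehlhorn, K., and Saxena, S., "A still simpler way of introducing interior-point method for linear programming," arXiv:1510.03339, 2015.
10. Monteiro, R. D. C., and Adler, I., "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Math. Programming*, **44** (1989), 43–66.
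11. Monteiro, R. D. C., Sicre, M. R., and Svaiter, B. F., "A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities," *SIAM J. Optim.*, **25** (2015).
12. Neuenhofen, M., and Bellavia, S., "Stable interior point method for convex quadratic programming with strict error bounds," arXiv:1711.01418, 2017.
13. Permenter, F., "Log-domain interior-point methods for convex quadratic programming," arXiv:2212.02294, 2022.
14. Renegar, J., "A polynomial-time algorithm, based on Newton's method, for linear programming," *Math. Programming*, **40** (1988), 59–93.
15. Roos, C., and Vial, J.-Ph., "A polynomial method of approximate centers for linear programming," *Math. Programming*, **54** (1992), 295–305.
16. Vaidya, P. M., "Speeding-up linear programming using fast matrix multiplication," *Proc. 30th IEEE Symposium on Foundations of Computer Science* (1989), 332–337.
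17. Wilkinson, J. H., *The Algebraic Eigenvalue Problem*, Oxford University Press, 1965.
18. Zhao, Y.-B., and Li, D., "On a new homotopy continuation trajectory for nonlinear complementarity problems," *Math. Oper. Res.*, **26** (2001), 119–146.
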